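# CREDAL NETWORKS WITH CHOICE FUNCTIONS: THE EXACT SEPARATION CRITERION AND A MODULAR EXTENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credal networks on finite possibility spaces whose local models are coherent choice functions. For the construction proposed by Van Camp and Miranda, we determine exactly which conditional irrelevances a graph guarantees for all possibility spaces and all local models. The answer is a new criterion, decidable in polynomial time and strictly more demanding than the AD-separation that holds for sets of desirable gambles. Even in a Markov chain, the past can be relevant to the future given the present. For strongly Archimedean local models, we then construct the least informative extension that agrees with its own sub-networks. It satisfies AD-separation. When the local models are given by E-admissibility with respect to compact sets of positive mass functions, it corresponds to a union of ordinary credal networks, one for each selection of maximal convex subsets.

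*Keywords:* Choice functions, credal networks, epistemic irrelevance, separation, natural extension, non-convex sets of probabilities.

## 1. INTRODUCTION

Suppose that a subject arranges finitely many variables in a directed acyclic graph. For each variable and each value of its parents, she says how she would choose between gambles on that variable, and she adds that its other non-descendants are irrelevant to these choices. Which further irrelevances can she read off from the graph? If she gets fewer than she expects, what is the most cautious way of combining her assessments that lets her reason with one part of the network at a time?

For precise probabilities, the first question is answered by d-separation [13, 15]. Credal networks under epistemic irrelevance [2, 4] use convex sets of probabilities or, more generally, sets of desirable gambles. For these, De Bock and de Cooman [5] proved that an asymmetric criterion, AD-separation, implies irrelevance; a criterion of this kind goes back to Moral [17]. They also proved that the joint model marginalises to the joint models of suitable sub-networks, so the second question does not arise.

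Choice functions [6, 18] go beyond pairwise comparisons and can express non-convex beliefs. Van Camp and Miranda [19] defined conditioning, marginalisation and epistemic irrelevance for them, as groundwork for a theory of credal networks. In [19, Section 5] they propose to build such networks by taking the natural extension of the local irrelevance assessments. Later work has treated the many-to-one independent natural extension [20], which is the case of a graph without edges, as well as marginal extension [16] and a different notion of independence due to Seidenfeld [7]. To the best of our knowledge, no separation theorem for these networks was available. For independence concepts for non-convex sets of probabilities, see Cozman [3].

We answer both questions. Theorem 6 gives a sound and complete separation criterion for the proposed construction, with arbitrary coherent local models. Completeness is meant over all finite possibility spaces. Irrelevance is guaranteed only for queries that can be answered by a single forward pass, like filtering in a hidden Markov model. For every other query, *no further variable at all* is guaranteed to be irrelevant, not even an isolated one.

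Theorem 8 repairs the construction for strongly Archimedean local models. It gives an explicit formula for the least informative way of assigning joint models to networks that is consistent with taking sub-networks. Theorem 9 shows that, for positive local probabilities, this one construction gives both of the classical types of credal network. Convex local sets lead to epistemic irrelevance, and finite local sets lead to sets of Bayesian networks.

Section 2 collects the background, and Section 3 introduces the networks. Section 4 contains the separation criterion and Section 5 the modular extension. We discuss the results in Section 6. The proofs are in the Appendix.

## 2. SETS OF DESIRABLE GAMBLE SETS

### 2.1. Coherence and representation

Let $\mathcal L=\mathcal L(\mathcal X)$ be the space of gambles, or real functions, on a finite non-empty set $\mathcal X$. Let $\mathcal L_{>0}$ consist of the non-negative non-zero gambles, and let $\mathcal Q$ be the collection of finite subsets of $\mathcal L$. A set $D\subseteq\mathcal L$ is a *coherent set of desirable gambles* if it includes $\mathcal L_{>0}$, excludes $0$, and is closed under addition and multiplication by positive numbers.

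We describe a choice function by the collection $K\subseteq\mathcal Q$ of sets that are judged to contain a desirable gamble. The option $f$ is rejected from $A$ when $\{g-f:g\in A\}\in K$.

**Definition 1** ([6]). A set of desirable gamble sets $K\subseteq\mathcal Q$ is *coherent* if:

- K$_0$. $\emptyset\notin K$;
- K$_1$. $A\in K$ implies $A\setminus\{0\}\in K$;
- K$_2$. $\{f\}\in K$ for all $f\in\mathcal L_{>0}$;
- K$_3$. $A,B\in K$ implies $\{\lambda_{f,g}f+\mu_{f,g}g:f\in A,\,g\in B\}\in K$, for all non-negative coefficients with $\lambda_{f,g}+\mu_{f,g}>0$;
- K$_4$. $A\in K$ and $A\subseteq B\in\mathcal Q$ imply $B\in K$.

Smaller sets $K$ are less informative. Put $K_D:=\{A\in\mathcal Q:A\cap D\neq\emptyset\}$, and say that $D$ *meets* an assessment $\mathcal A\subseteq\mathcal Q$ if $\mathcal A\subseteq K_D$.

**Theorem 1** ([6]). *A set $K\subseteq\mathcal Q$ is coherent if and only if it is the intersection of a non-empty family of sets $K_D$ with $D$ coherent.*

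An assessment $\mathcal A$ therefore has a coherent superset exactly when some coherent $D$ meets it. The least such superset, its *natural extension*, is then
$$\operatorname{cl}(\mathcal A)=\bigcap\{K_D:D\text{ is coherent and meets }\mathcal A\}.\tag{1}$$

### 2.2. Sets of mass functions

We call a probability mass function $p$ *positive* if all its masses are positive, and write $p(f)$ for the expectation of $f$. For a non-empty compact set $M$ of positive mass functions, let
$$D_p:=\{f:p(f)>0\},\qquad D_M:=\bigcap_{p\in M}D_p,\qquad K_M:=\bigcap_{p\in M}K_{D_p}.$$
Then $K_M$ describes choice by E-admissibility, and $K_{D_M}$ choice by maximality.

**Lemma 2.** *A coherent $D$ meets $K_M$ if and only if $D_p\subseteq D$ for some $p\in M$. In particular, $K_M$ determines the compact set $M$.*

Following [7], a coherent $K$ is *strongly Archimedean* if for each $A\in K$ there is an $\varepsilon>0$ with $\{f-\varepsilon:f\in A\}\in K$. By compactness, $K_M$ and $K_{D_M}$ have this property. Because of K$_2$, the property implies that every outcome has positive lower probability.

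### 2.3. Conditioning and irrelevance

Consider variables $X_s$, $s\in V$, with finite non-empty possibility spaces $\mathcal X_s$, and let $\mathcal X_W:=\prod_{s\in W}\mathcal X_s$. We identify gambles and events with their cylindrical extensions. For a non-empty event $Z$ that does not depend on $X_O$, conditioning on $Z$ and marginalising to $O$ as in [19] gives
$$K[O|Z]:=\{A\in\mathcal Q(\mathcal L(\mathcal X_O)):\mathbb I_ZA\in K\},\qquad D[O|Z]:=\{f\in\mathcal L(\mathcal X_O):\mathbb I_Zf\in D\}.$$
These operations preserve coherence. They send $K_D$ to $K_{D[O|Z]}$, and $K_M$ to $K_{M'}$ with $M'=\{P(X_O|Z):P\in M\}$.

**Definition 2** ([19, Section 4.4]). Let $I$, $O$ and $C$ be disjoint subsets of $V$, with $I$ and $O$ non-empty. Under $K$, $X_I$ is *irrelevant to $X_O$ given $X_C$* if $K[O|x_C,E]=K[O|x_C]$ for all $x_C\in\mathcal X_C$ and all non-empty $E\subseteq\mathcal X_I$.

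## 3. CREDAL NETWORKS WITH CHOICE FUNCTIONS

### 3.1. Basic notation & local assessments

Let $G$ be a directed acyclic graph on a finite set $V$. A node $s$ has parents $\operatorname{pa}(s)$ and family $\operatorname{fa}(s):=\operatorname{pa}(s)\cup\{s\}$. For $W\subseteq V$, we use the following notation:

- $\operatorname{pa}(W)$ is the set of nodes outside $W$ with a child in $W$;
- $\operatorname{nd}(W)$ is the set of nodes that neither belong to $W$ nor descend from a node in $W$;
- $N(W):=\operatorname{nd}(W)\setminus\operatorname{pa}(W)$.

We omit the braces when $W$ is a singleton. The set $W$ is *ancestral* if $\operatorname{pa}(W)=\emptyset$. It is *closed* if $\operatorname{pa}(W)\subseteq\operatorname{nd}(W)$, which means that no directed path leaves $W$ and returns to it.

A *network* $\mathcal N$ on $G$ consists of finite possibility spaces $\mathcal X_s$ and, for every $s\in V$ and $z\in\mathcal X_{\operatorname{pa}(s)}$, a coherent *local model* $K_{s|z}$ on $\mathcal X_s$. An *$(s,z)$-weight* is a gamble $g\in\mathcal L(\mathcal X_{\operatorname{nd}(s)})_{>0}$ that vanishes unless $X_{\operatorname{pa}(s)}=z$. An *$(s,z)$-event* is an event whose indicator is such a weight, so it has the form $\{X_{\operatorname{pa}(s)}=z,\ X_{N(s)}\in E\}$ with $E\ne\emptyset$.

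**Definition 3** (Irrelevant and weighted natural extension). With $s$ and $z$ ranging over all nodes and parent values, let
$$K^{\rm irr}(\mathcal N):=\operatorname{cl}\{\mathbb I_ZA: A\in K_{s|z},\ Z\text{ an }(s,z)\text{-event}\},$$
$$K^{\rm w}(\mathcal N):=\operatorname{cl}\{gA: A\in K_{s|z},\ g\text{ an }(s,z)\text{-weight}\}.$$

The first is the construction proposed in [19]. The second will be needed in Section 5. Proposition 4 shows that both exist.

### 3.2. Sub-networks and modularity

Let $W$ be non-empty and closed, and let $x\in\mathcal X_{\operatorname{pa}(W)}$. The *sub-network* $\mathcal N_{W|x}$ lives on the subgraph induced by $W$. Its local models are obtained by giving the parents outside $W$ their values in $x$.

**Definition 4** (Modularity). A rule that assigns a coherent $K(\mathcal N)$ on $\mathcal X_V$ to each network in some class is *modular* if:

- M$_1$. for a network with one node, $K(\mathcal N)$ is the local model;
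- M$_2$. $K(\mathcal N)[W|x,E]=K(\mathcal N_{W|x})$ for all non-empty closed $W$, all $x\in\mathcal X_{\operatorname{pa}(W)}$ and all non-empty $E\subseteq\mathcal X_{N(W)}$.

This is the counterpart of the marginalisation property in [5]. From that paper we also take the description of AD-separation in terms of closed sets: $I$ is *AD-separated* from $O$ by $C$ if some closed $W\supseteq O$ satisfies
$$\operatorname{pa}(W)\subseteq C\subseteq W\cup\operatorname{nd}(W)\quad\text{and}\quad I\subseteq N(W).$$
Under a modular rule, AD-separation implies irrelevance, because then
$$K(\mathcal N)[O|x_C,E]=K(\mathcal N_{W|x_{\operatorname{pa}(W)}})[O|x_{C\cap W}]\quad\text{for all non-empty }E\subseteq\mathcal X_I.\tag{2}$$

One modular rule is obtained by assuming stochastic independence outright, and it will serve as our benchmark. For a family $\theta=(\theta_{s|z})$ of positive mass functions, let $P_\theta(x):=\prod_s\theta_{s|x_{\operatorname{pa}(s)}}(x_s)$ be the corresponding Bayesian network. A *selection* $\sigma$ is a family of coherent sets $D_{s|z}$ that meet the respective $K_{s|z}$. Let $D^\sigma$ consist of the gambles $f$ for which there are finite sets $F_{s|z}\subseteq D_{s|z}$ such that
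$$\big(\theta_{s|z}(h)>0\text{ for all }s,\ z\text{ and }h\in F_{s|z}\big)\ \Rightarrow\ P_\theta(f)>0.\tag{3}$$
We call $K^{\rm str}(\mathcal N):=\bigcap_\sigma K_{D^\sigma}$ the *strong extension*.

**Proposition 3.** *The rule $K^{\rm str}$ is modular on the class of all networks.*

**Proposition 4.** *For every network, $K^{\rm irr}$ and $K^{\rm w}$ exist, and $K^{\rm irr}\subseteq K^{\rm w}\subseteq K^{\rm str}$. Moreover, $K^{\rm irr}$ is the least coherent $K$ such that $K[s|Z]=K_{s|z}$ for all $s$, $z$ and $(s,z)$-events $Z$.*

### 3.3. Local sets of mass functions

Given non-empty compact sets $M_{s|z}$ of positive mass functions, consider the following compact sets of positive mass functions on $\mathcal X_V$:
$$\mathcal M^{\rm irr}:=\{P:P(X_s|Z)\in M_{s|z}\text{ for all }s,\ z\text{ and }(s,z)\text{-events }Z\},$$
$$\mathcal M^{\rm w}:=\{P:\operatorname{conv}\{P(X_s|z,w):w\in\mathcal X_{N(s)}\}\subseteq M_{s|z}\text{ for all }s\text{ and }z\}.$$

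**Proposition 5.** *If the local models are $K_{M_{s|z}}$, then $K^{\rm irr}=K_{\mathcal M^{\rm irr}}$ and $K^{\rm w}=K_{\mathcal M^{\rm w}}$.*

**Example 1** (running example). Take the chain $1\to2\to3\to4\to5$, with values in $\{0,1\}$. The first four variables are fair coins, whatever the value of their parent. For either value of $X_4$, the subject uses E-admissibility, with the probability of $X_5=1$ ranging over $[\frac14,\frac12]\cup\{\frac34\}$.

Under every $P\in\mathcal M^{\rm irr}$, the first four coins are independent. For fixed $x_4$, the constraint on the eight numbers $P(X_5=1|x_1,\dots,x_4)$ is that the average of each non-empty subfamily lies in $[\frac14,\frac12]\cup\{\frac34\}$. If one of the numbers is $\frac34$, then averages of pairs show that each of the others is $\frac14$ or $\frac34$. The triple $\frac34,\frac34,\frac14$ is excluded, since its average is $\frac7{12}$. This leaves exactly three possibilities: all eight lie in $[\frac14,\frac12]$; all equal $\frac34$; or one equals $\frac34$ and seven equal $\frac14$. Hence
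$$\max_{P\in\mathcal M^{\rm irr}}P(X_5=X_3|x_2)=\tfrac58,\qquad\max_{P\in\mathcal M^{\rm irr}}P(X_5=X_3|x_1,x_2)=\tfrac34.$$
The gamble $\frac23-\mathbb I_{\{X_5=X_3\}}$ is desirable given $X_2$, but ceases to be so once $X_1$ is observed too. So $K^{\rm irr}$ violates AD-separation and is not modular. ♦

## 4. SEPARATION IN THE IRRELEVANT NATURAL EXTENSION

A *query* is a pair $(O,C)$ of disjoint sets of nodes with $O\neq\emptyset$. Let $\operatorname{An}$ be the smallest ancestral set that includes $O\cup C$. Let $H$ be the smallest superset of $O$ such that
$$s\in\operatorname{An}\text{ and }\operatorname{fa}(s)\cap H\neq\emptyset\ \Rightarrow\ \operatorname{fa}(s)\setminus C\subseteq H,$$
and let $R:=\{s\in\operatorname{An}:\operatorname{fa}(s)\cap H\neq\emptyset\}$. Thus $H$ is the set of nodes connected to $O$ in the moral graph of $\operatorname{An}$ after deleting $C$. The set $R$ consists of the nodes whose local models a Bayesian network needs in order to answer the query. Note that $H=R\setminus C$, and that $\operatorname{fa}(s)\subseteq H\cup C$ for $s\in R$.

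**Definition 5** (F-separation). We call $(O,C)$ a *filtering query* if:

- F$_1$. $C\setminus R\subseteq\operatorname{nd}(R)$;
- F$_2$. $R$ can be listed as $s_1,\dots,s_n$, with ancestors before descendants, in such a way that $\operatorname{pa}(s_{j+1})\setminus C\subseteq\operatorname{fa}(s_j)$ for all $j<n$, and $O\subseteq\operatorname{fa}(s_n)$.

A set $I$, disjoint from $O\cup C$, is *F-separated* from $O$ by $C$ if $(O,C)$ is a filtering query and $I\subseteq\operatorname{nd}(R)$.

Condition F$_2$ describes a forward pass in which every unobserved variable that still has to be remembered belongs to the family of the current node. F-separation implies AD-separation, with $W=R$.

**Theorem 6.** *Let $G$ be a directed acyclic graph, and let $I$, $O$ and $C$ be disjoint sets of nodes, with $I$ and $O$ non-empty. The following statements are equivalent:*

1. *$I$ is F-separated from $O$ by $C$.*
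2. *For every network on $G$, $X_I$ is irrelevant to $X_O$ given $X_C$ under $K^{\rm irr}$.*
3. *The same holds for every network on $G$ whose local models are $K_{M_{s|z}}$, with each $M_{s|z}$ a finite set of positive mass functions.*

*In 2 and 3, the possibility spaces range over all finite non-empty sets. Furthermore, every filtering query $(O,C)$ satisfies $K^{\rm irr}[O|x_C]=K^{\rm str}[O|x_C]$ in every network.*

The query $(\{s\},\operatorname{pa}(s))$ is filtering. So are the query for the class in a naive Bayes graph with observed features, and the query for the current state of a hidden Markov model given the outputs so far. In the last case, the final statement of the theorem extends to choice functions the agreement between epistemic and strong inferences that Mauá et al. [14, Theorem 1] found for credal sets.

The query for an earlier state of the hidden Markov model, given the same outputs, is not filtering. Neither is a query for two nodes of a graph without edges. For these queries, any further variable can be made relevant by a suitable choice of possibility spaces and local models.

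**Running example.** Let $C=\{2\}$. For $O=\{4,5\}$ and for $O=\{3,5\}$ we have $R=\{3,4,5\}$, and the only possible listing is $3,4,5$. It satisfies F$_2$ in the first case. Hence $X_1$ is irrelevant to $(X_4,X_5)$ given $X_2$, whatever the local models. In the second case F$_2$ fails, because $3\notin\operatorname{fa}(5)$. ♦

**Remark 1.** Lower previsions do not always reveal the difference between $\mathcal M^{\rm irr}$ and its subset of Bayesian networks. Take the edges $u\to c_1\to c_2\to c_3$ and $u\to c_3$, and add a parent $o$ of all four nodes. The query $(\{o\},\{c_1,c_2,c_3\})$ is not filtering. Yet for a gamble $f$ on $\mathcal X_o$, the minimum of $P(\mathbb I_{x_C}f)$ over $\mathcal M^{\rm irr}$ is attained at a Bayesian network: one minimises or maximises each observed likelihood according to the sign of $f(x_o)$. Our completeness proof therefore works with individual mass functions instead of bounds. ♦

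**Proposition 7.** *F-separation can be decided in time polynomial in the size of $G$.*

## 5. THE MODULAR EXTENSION

The strong extension is modular, but it is built on an assumption of stochastic independence that the subject never made. We now determine what modularity alone requires.

Two things are forced. First, adding an unrelated random device must not affect the original variables. Since such a device can simulate any weight by an event, we must pass from $K^{\rm irr}$ to $K^{\rm w}$. This resembles the factorisation property for lower previsions in [11]. Second, a network must fit inside a larger one in which its local models can be switched off. We describe this with nodes like the intervention indicators of causal inference [9].

Given $\mathcal N$, form $\mathcal N^+$ by giving each $s\in V$ a new parent $s^+$, its *switch*. The switch has no parents and no other children. It takes values in $\{0,1\}$, and its local model is that of a fair coin. The local model of $s$ is $K_{s|z}$ when its switch is $0$, and that of the uniform mass function when its switch is $1$.

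**Definition 6** (Modular extension). The *modular extension* of $\mathcal N$ is
$$K^{\rm mod}(\mathcal N):=K^{\rm w}(\mathcal N^+)[V\,|\,\text{all switches are }0].$$

**Theorem 8.** *On the class of networks with strongly Archimedean local models, the rule $K^{\rm mod}$ is modular, and every modular rule $K$ satisfies $K^{\rm mod}(\mathcal N)\subseteq K(\mathcal N)$ for all $\mathcal N$. On this class, AD-separation implies irrelevance under $K^{\rm mod}$, and*
$$K^{\rm irr}\subseteq K^{\rm w}\subseteq K^{\rm mod}\subseteq K^{\rm str}.$$

For the two standard decision rules, the switches can be eliminated.

**Theorem 9.** *Let the $M_{s|z}$ be non-empty compact sets of positive mass functions.*

1. *If the local models are $K_{M_{s|z}}$, then $K^{\rm mod}=K_{\mathcal M^{\rm w}}$.*
2. *If the $M_{s|z}$ are convex and the local models are $K_{D_{M_{s|z}}}$, then $K^{\rm mod}=K_{D_{\mathcal M^{\rm w}}}$.*

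For convex local sets, $\mathcal M^{\rm w}$ is the usual irrelevant natural extension [2, 4]. In general it is the union of these extensions over all ways of selecting a maximal convex subset of each $M_{s|z}$. So the non-descendants of $s$ may move its distribution within a convex part of $M_{s|z}$, but one such part must accommodate all their values.

If no $M_{s|z}$ contains a line segment, then $\mathcal M^{\rm w}$ is exactly the set of Bayesian networks with parameters in the local sets. Stochastic independence is then a consequence of modularity.

**Running example.** The maximal convex subsets are $[\frac14,\frac12]$ and $\{\frac34\}$. The modular extension therefore removes the third possibility in Example 1, and nothing else. The upper probability of $X_5=X_3$ becomes $\frac58$, both given $x_2$ and given $(x_1,x_2)$. ♦

Filtering queries are precisely those for which the repair never matters.

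**Corollary 10.** *A query $(O,C)$ is filtering if and only if $K^{\rm irr}[O|x_C]=K^{\rm mod}[O|x_C]$ for every network on $G$ with strongly Archimedean local models and every $x_C$.*

## 6. DISCUSSION AND CONCLUSIONS

The construction proposed in [19] yields a coherent model with the intended local irrelevances, but its global Markov property is F-separation. Under the strong Archimedean condition, there is a unique most cautious way of restoring consistency with sub-networks, and it restores AD-separation as well. The repair leaves all filtering queries unchanged, and it agrees with the established theory for convex sets of positive mass functions.

Two restrictions remain. The completeness part of Theorem 6 uses possibility spaces whose size depends on the graph, and we have not determined the exact criterion for binary variables alone. Theorem 8 assumes strongly Archimedean local models. For arbitrary coherent local models, a least modular rule still exists, by Proposition 3 and because intersections of modular rules are modular. We do not have an explicit expression for it.

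## APPENDIX A. PROOFS

We use the following theorem of the alternative; see [10] and [8, Lemma 6]. If $F\subseteq\mathcal L$ is finite and $0$ is not a positive linear combination of elements of $F\cup\mathcal L_{>0}$, then some positive $p$ satisfies $p(h)>0$ for all $h\in F$. The idea of applying it to test desirability against positive Bayesian networks is due to De Bock and de Cooman [5, 8].

**Lemma 11.** *Let $D$ be coherent and $f\notin D$.*

1. *For every finite $F\subseteq D$, some positive $p$ satisfies $p(f)\le0$ and $p(h)>0$ for all $h\in F$.*
2. *Some mass function $p$ satisfies $p(f)\le0$ and $p(h)\ge0$ for all $h\in D$.*

*Proof.* For 1, apply the theorem of the alternative to $F$ if $f=0$, and to $F\cup\{-f\}$ otherwise. A vanishing positive combination would put $0$ or $f$ in $D$. Statement 2 follows from 1 by compactness of the simplex. □

*Proof of Lemma 2.* Sufficiency is clear. If $D$ includes no $D_p$ with $p\in M$, pick $f_p\in D_p\setminus D$ for each $p\in M$. Finitely many of the open sets $\{q:q(f_p)>0\}$ cover $M$, and the corresponding gambles form an element of $K_M$ disjoint from $D$. For the last statement, $D_p\subseteq D_q$ implies $p=q$, so $D_q$ meets $K_M$ exactly when $q\in M$. □

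*Proof of Proposition 3.* By Lemma 11, the premise of (3) can always be satisfied. So $0\notin D^\sigma$. Clearly $\mathcal L_{>0}\subseteq D^\sigma$, and taking unions of the sets $F_{s|z}$ shows that $D^\sigma$ is a convex cone. Hence $K^{\rm str}$ is coherent.

For a single node, Lemma 11.1 shows that $D^\sigma$ is the selected set, so M$_1$ follows from Theorem 1. For M$_2$, let $\theta'$ and $\sigma'$ be the restrictions of $\theta$ and $\sigma$ to $\mathcal N_{W|x}$. For a gamble $f$ on $\mathcal X_W$,
$$P_\theta(\mathbb I_x\mathbb I_Ef)=P_\theta(x,E)\,P_{\theta'}(f).$$
The parameters in (3) are constrained separately, so $D^\sigma[W|x,E]=D^{\sigma'}$. Every selection for the sub-network is such a restriction, and M$_2$ follows. □

*Proof of Proposition 4.* For an $(s,z)$-weight $g$ and $h\in D_{s|z}$, we have $P_\theta(gh)=P_\theta(g)\theta_{s|z}(h)$, so $gh\in D^\sigma$. Every $D^\sigma$ therefore meets both assessments in Definition 3, which gives existence and the inclusions. By Proposition 3 with $W=\{s\}$,
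$$K_{s|z}\subseteq K^{\rm irr}[s|Z]\subseteq K^{\rm str}[s|Z]=K_{s|z}.$$
Any coherent $K$ with these conditional models includes the assessment that defines $K^{\rm irr}$. □

*Proof of Proposition 5.* Let $g$ range over the indicators of $(s,z)$-events in the first case, and over all $(s,z)$-weights in the second. In both cases, the relevant set $\mathcal M$ consists of the positive $P$ for which every expectation $h\mapsto P(gh)/P(g)$ belongs to $M_{s|z}$. For $P\in\mathcal M$, the set $D_P$ meets the assessment.

Conversely, let a coherent $D$ meet the assessment. Each set $\{h:gh\in D\}$ is coherent and meets $K_{M_{s|z}}$, so it includes $D_{p_g}$ for some $p_g\in M_{s|z}$. Let $P$ be any mass function that is non-negative on $D$. Applying it to $g\,(\pm(h-p_g(h))+\varepsilon)$ for all $\varepsilon>0$ gives $P(gh)=P(g)p_g(h)$. By the chain rule along a topological order, $P$ is uniquely determined and positive, and it belongs to $\mathcal M$. Uniqueness and Lemma 11.2 give $D_P\subseteq D$. Now use (1). □

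*Proof of Theorem 6.* Fix $x_C$ and put
$$\Phi_\theta(x_O):=\sum_{x_{H\setminus O}}\ \prod_{s\in R}\theta_{s|x_{\operatorname{pa}(s)}}(x_s).\tag{4}$$
For every query, $P_\theta(X_O|x_C)$ is proportional to $\Phi_\theta$. Indeed, sum out the nodes outside $\operatorname{An}$. The remaining factors outside $R$ do not involve $H$, and those in $R$ involve only $H\cup C$. If $I\subseteq\operatorname{nd}(R)$, then the factors of $I$ and its ancestors do not involve $H$ either, so
$$P_\theta(X_O|x_C,E)=P_\theta(X_O|x_C)\quad\text{for all non-empty }E\subseteq\mathcal X_I.\tag{5}$$

**1 ⇒ 2, and the final statement.** We allow $I=\emptyset$ here, and prove that $K^{\rm irr}[O|x_C,E]=K^{\rm str}[O|x_C]$. The inclusion $\subseteq$ follows from Proposition 4 and (5).

For the converse, take a listing as in F$_2$. Put $L_j:=\operatorname{pa}(s_j)\setminus C$ and $L_{n+1}:=O$. Then $L_1=\emptyset$ and $L_{j+1}\subseteq L_j\cup\{s_j\}$. Let $Y_j$ be the event that $X_I\in E$ and $X_c=x_c$ for all $c\in C\setminus\{s_{j+1},\dots,s_n\}$. When $z$ agrees with $x_C$, put
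$$Z_{s_j,z}:=\{X_{\operatorname{pa}(s_j)}=z\}\cap Y_{j-1}.$$
This is an $(s_j,z)$-event, because F-separation ensures that $Y_{j-1}$ depends only on $\operatorname{nd}(s_j)$. For all other pairs $(s,z)$, put $Z_{s,z}:=\{X_{\operatorname{pa}(s)}=z\}$.

We claim that *every* positive $P$ on $\mathcal X_V$ satisfies
$$P(X_O|x_C,E)=P_\theta(X_O|x_C),\qquad\text{where }\theta_{s|z}:=P(X_s|Z_{s,z}).\tag{6}$$
Let $\alpha_j(x_{L_{j+1}})$ be the product of the factors of $s_1,\dots,s_j$ in (4), summed over the variables in $(H\cap\{s_1,\dots,s_j\})\setminus L_{j+1}$. We show by induction that
$$\alpha_j(x_{L_{j+1}})=P(x_{L_{j+1}},Y_j)/P(Y_0).$$
This is trivial for $j=0$. The variables in $(H\cap\{s_1,\dots,s_{j-1}\})\setminus L_j$ occur neither in $L_{j+1}$ nor in the factor of $s_j$. Summing over them first gives
$$\alpha_{j-1}(x_{L_j})\,P(x_{s_j}|x_{L_j},Y_{j-1})=P(x_{L_j},x_{s_j},Y_j)/P(Y_0),$$
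and summing over the remaining variables completes the step. Since $\alpha_n=\Phi_\theta$, we obtain (6).

Now let $D$ be any coherent set that meets $K^{\rm irr}$. The sets $D_{s|z}:=D[s|Z_{s,z}]$ form a selection $\sigma$. We show that
$$D^\sigma[O|x_C]\subseteq D[O|x_C,E].$$
Suppose that $\mathbb I_{x_C}f\in D^\sigma$, with sets $F_{s|z}$ as in (3), but that $\mathbb I_{x_C}\mathbb I_Ef\notin D$. By Lemma 11.1, some positive $P$ satisfies $P(\mathbb I_{x_C}\mathbb I_Ef)\le0$ and $P(\mathbb I_{Z_{s,z}}h)>0$ for all $s$, $z$ and $h\in F_{s|z}$. The family $\theta$ in (6) then satisfies the premise of (3). So $P_\theta(\mathbb I_{x_C}f)>0$, which contradicts (6).

Every element of $K^{\rm str}[O|x_C]$ therefore intersects $D[O|x_C,E]$, for all such $D$. By Theorem 1 it belongs to $K^{\rm irr}[O|x_C,E]$.

**2 ⇒ 3** is immediate.

**3 ⇒ 1.** For a positive $P$, define the finite sets
$$M_{s|z}(P):=\{P(X_s|Z):Z\text{ an }(s,z)\text{-event}\}.$$
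If these are used as local sets, then $P\in\mathcal M^{\rm irr}$. By Proposition 5 and Lemma 2, statement 3 says that, for all finite local sets,
$$\{Q(X_O|x_C,E):Q\in\mathcal M^{\rm irr}\}\text{ does not depend on }E.\tag{7}$$

We also use a classical fact. For $h\in H$, there are a positive Bayesian network on $G$ with binary variables and a value $x_C$ for which $P_\theta(X_h=1|x_O,x_C)$ is not constant in $x_O$. This is trivial for $h\in O$. Otherwise $h$ is d-connected to $O$ given $C$ by the moralisation criterion [13], and d-connected variables are conditionally dependent for almost all parameters [15].

Let $i\in I$. If $i\in H$, this fact contradicts (7) for singleton local sets. So $i\notin H$, and hence $i\notin R$. By Lemma 13 below, $(O,C)$ is a filtering query.

It remains to exclude that $i$ descends from a node of $R$. Suppose that it does. Then it descends from some $h\in H$. Moreover, $i\notin\operatorname{An}$. Otherwise, follow a directed path from $i$ to its first node $v$ in $H\cup C$. As $v$ descends from $R$, it belongs to $R$ by F$_1$. Its predecessor on the path then lies in $\operatorname{fa}(v)\subseteq H\cup C$, which is a contradiction.

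Take $\theta$ and $x_C$ as above for $h$. Obtain $P$ from $P_\theta$ by replacing the factor of $i$ with the kernel that gives $X_i=1$ probability $(1+x_h)/3$. Adding an edge $h\to i$ does not change the descendant relation, so $M_{s|z}(P)=\{\theta_{s|z}\}$ for all $s\ne i$. With the local sets $M_{s|z}(P)$, all elements of $\mathcal M^{\rm irr}$ therefore agree on $\operatorname{An}$, and have the same posterior $P(X_O|x_C)$. But
$$P(X_i=1|x_O,x_C)=\tfrac13\big(1+P_\theta(X_h=1|x_O,x_C)\big)$$
is not constant in $x_O$. Hence $P(X_O|x_C,X_i=1)\neq P(X_O|x_C)$, contradicting (7). □

**Lemma 12.** *Suppose that $(O,C)$ is not a filtering query. Then there are finite spaces $\mathcal X_s$ for $s\in H\cup C$, and a value $x_C$, with the following property. Whatever the finite spaces of the other nodes, some positive $p$ on $\mathcal X_V$ satisfies*
$$p(X_O|x_C)\neq P_\theta(X_O|x_C)\quad\text{whenever all }\theta_{s|z}\in M_{s|z}(p).$$

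*Proof.* Put $k:=2|R|+2$ and $m:=|H|\,|R|!+1$. For $u\in H$, let
$$\mathcal X_u:=\{0\}\cup(\{1,\dots,k\}\times\{1,\dots,m\}),$$
and call the first coordinate of a non-zero value its *index*. For $c\in C$, let $\mathcal X_c:=\{0,1\}$ and $x_c:=1$. In every other space, call one element $0$. We always extend elements of $\mathcal X_H$ to $H\cup C$ by $x_C$.

Take positive numbers $q_y$, $y\in\mathcal X_V$, that are algebraically independent over $\mathbb Q$, and normalise them to obtain $p$. Assume that $p(X_O|x_C)=P_\theta(X_O|x_C)$, with $\theta_{s|z}=p(X_s|Z_{s,z})$ for certain $(s,z)$-events $Z_{s,z}$. We deduce F$_1$ and F$_2$.

For $s\in R$, $x\in\mathcal X_H$ and $o\in\mathcal X_O$, write
$$Z_s(x):=Z_{s,x_{\operatorname{pa}(s)}},\qquad Y_s(x):=Z_s(x)\cap\{X_s=x_s\},\qquad T_o:=\{X_O=o,\ X_C=x_C\}.$$
With $q(Y):=\sum_{y\in Y}q_y$, Equation (4) shows that
$$\frac1{q(T_o)}\sum_{x\in\mathcal X_H:\,x_O=o}\ \prod_{s\in R}\frac{q(Y_s(x))}{q(Z_s(x))}\quad\text{does not depend on }o.\tag{8}$$
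By algebraic independence, this is an identity of rational functions. It therefore holds for *all* positive $q$, with the same events.

*Step 1: tests that isolate one summand.* Call $x\in\mathcal X_H$ *basic* if all its coordinates have index $1$. Fix a basic $x$ and put $x^1:=x$. For $2\le a\le k$, let $x^a$ have all coordinates equal to $(a,1)$. We consider two kinds of test.

- In the *plain test* for $x$, every $s\in R$ accepts $x^1,\dots,x^k$.
- A *relaxed test* for $x$ also involves a basic $x'$ that differs from $x$ at exactly one node $u$. Either $u\in O$ and every $s\in R$ additionally accepts $x'$, or a child $t\in R$ of $u$ is singled out and every $s\ne t$ additionally accepts $x'$.

Fix any test for $x$. A configuration $y$ *passes at* $s\in R$ if $y_s=0$, or if $y$ agrees on $\operatorname{fa}(s)\cap H$ with a configuration that $s$ accepts. This depends only on $y_{\operatorname{fa}(s)}$. Let $\nu(y)$ be the number of nodes at which $y$ fails, and put $\Sigma:=\{y\in\mathcal X_V:\nu(y)=0\}$. We claim that
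$$T_{x^a_O}\cap\Sigma=\{X_H=x^a,\ X_C=x_C\}=:T^a.\tag{9}$$

The inclusion $\supseteq$ is clear, so let $y$ belong to the left-hand side. From any node of $H$, a directed path leads through $H$ to a node of $O\cup(C\cap R)$, where $y$ is non-zero. Passing at a non-zero node forces its parents in $H$ to be non-zero. So $y$ is non-zero on all of $R$.

It follows that $y$ has a single index on each set $\operatorname{fa}(s)\cap H$ with $s\in R$. By the definition of $H$, it has index $a$ throughout $H$. Passing at $v\in H$ now gives $y_v=x^a_v$, except possibly for $a=1$ and $v=u$ in a relaxed test. In that case, the same conclusion follows from $u\in O$ or from passing at $t$. This proves (9).

*Step 2: passing to a product.* For a non-empty event $Y$, let $Y^\circ$ be the set of its points at which $\nu$ is smallest. Replace $q_y$ by $q_y\varepsilon^{\nu(y)}$ in (8) and let $\varepsilon\downarrow0$.

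Consider $s\in R$ and any $\tilde x\in\mathcal X_H$. Both membership of $Z_s(\tilde x)$ and the failures at nodes of $\operatorname{nd}(s)$ depend only on $y_{\operatorname{nd}(s)}$. Failures at the descendants of $s$ can be avoided by setting these to $0$, and a failure at $s$ by setting $y_s=0$. So the minima of $\nu$ on $Y_s(\tilde x)$ and on $Z_s(\tilde x)$ are equal if $\tilde x$ passes at $s$, and differ by one otherwise. The corresponding factor in (8) tends to $q(Y_s(\tilde x)^\circ)/q(Z_s(\tilde x)^\circ)$ in the first case, and to $0$ in the second.

Write $Y^a_s:=Y_s(x^a)^\circ$ and $Z^a_s:=Z_s(x^a)^\circ$. The same argument gives
$$Y^a_s=Z^a_s\cap\{X_s=x^a_s\}\subsetneq Z^a_s.\tag{10}$$
By (9), exactly one summand survives for $o=x^a_O$. Therefore
$$\frac1{q(T^a)}\prod_{s\in R}\frac{q(Y^a_s)}{q(Z^a_s)}\quad\text{does not depend on }a.\tag{11}$$

*Step 3: the product telescopes.* Let $R'$ be the set of nodes in $R$ with a parent in $H$. For $s\in R\setminus R'$, the event $Z^a_s$ does not depend on $a$, so we may drop it from (11). The linear forms $q(Y)$ of distinct non-empty events are irreducible and pairwise non-proportional. By unique factorisation, the formal sum of events
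$$\Lambda:=\sum_{s\in R}[Y^a_s]-\sum_{s\in R'}[Z^a_s]-[T^a]$$
does not depend on $a$.

This sum has at most $2|R|+1<k$ terms, and each of them runs through pairwise disjoint non-empty events as $a$ varies. Any given event is therefore absent from the sum for some $a$. Hence $\Lambda=0$.

Take $a=1$ and put $Z^1_*:=T^1$. Since $\Lambda=0$, there is a bijection $\tau\colon R\to R'\cup\{*\}$ with $Y^1_s=Z^1_{\tau(s)}$. By (10) it has no cycles, so it arranges $R$ in a single sequence $s_1\prec\dots\prec s_n$ with
$$Z^1_{s_{j+1}}=Z^1_{s_j}\cap\{X_{s_j}=x_{s_j}\}\quad(j<n),\qquad T^1=Z^1_{s_n}\cap\{X_{s_n}=x_{s_n}\}.$$
All these events include $T^1\subseteq\Sigma$, so $Z^1_s=Z_s(x)\cap\Sigma$. For $y\in\Sigma$ and $r,s\in R$, we conclude:

- (a) if $r\prec s$ and $y\in Z_s(x)$, then $y\in Z_r(x)$ and $y_r=x_r$;
- (b) if $y\in Z_r(x)$ and $y$ agrees with $x$ on $R$, then $y_C=x_C$.

*Step 4: properties of the order.* Extend $x$ by zeros outside $H\cup C$ to a point $\bar x\in T^1$. For $r\in R$, obtain $\bar x^{(r)}$ from $\bar x$ by setting $r$ and its descendants to $0$. This point belongs to $\Sigma$. It also belongs to $Z_r(x)$, because it agrees with $\bar x$ on $\operatorname{nd}(r)$. So (a) yields
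$$\bar x^{(r)}\in Z_s(x)\ \Leftrightarrow\ s\preceq r.\tag{12}$$
The left-hand side does not mention the test. All tests for $x$ thus produce the same order, which we denote by $\prec_x$.

If $s\in R$ descends from $r\in R$, then $\bar x^{(s)}$ agrees with $\bar x$ on $\operatorname{nd}(r)$, and so belongs to $Z_r(x)$. By (12), $r\prec_xs$. The order therefore puts ancestors first.

Suppose that some $c\in C\setminus R$ descends from $r\in R$. Changing only the coordinate $c$ of $\bar x$ to $0$ gives a point of $\Sigma\cap Z_r(x)$ that contradicts (b). This proves F$_1$.

*Step 5: condition F$_2$.* For $u\in H$, the basic configurations fall into $m^{|H|-1}$ lines along which only the coordinate $u$ varies. On each line, at most $|R|!$ points have an order that no other point of that line has. Since $m>|H|\,|R|!$, we can choose a basic $x$ such that, for every $u\in H$, some basic $x'$ differs from $x$ exactly at $u$ and has the same order.

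List $R$ according to $\prec_x$, and suppose that F$_2$ fails for this listing. Then there are $s=s_j$ and $u\in H\setminus\operatorname{fa}(s)$ such that either $j<n$ and $u$ is a parent of $t:=s_{j+1}$, or $j=n$ and $u\in O$. In both cases $u\prec_xs$. Choose $x'$ for this $u$. Let $y$ be $\bar x'^{(t)}$ in the first case, and $\bar x'$ in the second. Then $y_u=x'_u\ne x_u$.

The plain test for $x'$ gives $y\in Z_s(x')$: use (12) in the first case, and $\bar x'\in Z_s(x')$ in the second. Since $u\notin\operatorname{pa}(s)$, we have $Z_s(x')=Z_s(x)$. On the other hand, $y$ passes at every node in the relaxed test for $x$ given by $x'$ and, in the first case, by $t$. Property (a) for that test gives $y_u=x_u$. This contradiction proves F$_2$. □

**Lemma 13.** *Suppose that $(O,C)$ is not a filtering query, and let $i\notin H\cup C$. Then there are finite spaces, with $\mathcal X_i=\{0,1\}$, finite local sets of positive mass functions and a value $x_C$ such that*
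$$\{P(X_O|x_C,X_i=1):P\in\mathcal M^{\rm irr}\}\not\subseteq\{P(X_O|x_C):P\in\mathcal M^{\rm irr}\}.$$

*Proof.* Apply Lemma 12 with $\mathcal X_i=\{0\}$ to obtain $p$ and $x_C$. We call this the old space. Put $\beta_{s|z}:=p(X_s|z)\in M_{s|z}(p)$. Now enlarge $\mathcal X_i$ to $\{0,1\}$. For $0<\eta<\frac12$ and $y\in\mathcal X_{V\setminus\{i\}}$, define
$$Q_\eta(y,0):=(1-\eta)P_\beta(y),\qquad Q_\eta(y,1):=\eta\,p(y).$$
Use the local sets $M_{s|z}(Q_\eta)$. Then $Q_\eta\in\mathcal M^{\rm irr}$, and $Q_\eta(X_O|x_C,X_i=1)=p(X_O|x_C)$. If the lemma is false, then for each $\eta$ some $P_\eta$ in the corresponding $\mathcal M^{\rm irr}$ satisfies
$$P_\eta(X_O|x_C)=p(X_O|x_C).\tag{13}$$

For $s\ne i$, all masses in the local sets are bounded away from zero, uniformly in $\eta$. For $i$, the local probabilities of the value $1$ are $O(\eta)$. By the chain rule, along some sequence $\eta\downarrow0$ the $P_\eta$ converge to a mass function $P_0$ that is concentrated on the old space and positive there. All limits below are taken along this sequence.

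Fix $s\neq i$ and $z$, with $z_i=0$ if $i$ is a parent of $s$. If an $(s,z)$-event $Z$ intersects $\{X_i=0\}$, then $Q_\eta(X_s|Z)\to\beta_{s|z}$. Otherwise $i\in N(s)$ and $Q_\eta(X_s|Z)\in M_{s|z}(p)$. Consequently:

> (∗) If elements of $M_{s|z}(Q_\eta)$ converge to a limit $a\ne\beta_{s|z}$, then $i\in N(s)$, $a\in M_{s|z}(p)$, and these elements eventually equal $a$.

For an $(s,z)$-event $Y$ of the old space, put $a_Y:=P_0(X_s|Y)$. This is the limit of $P_\eta(X_s|Z)\in M_{s|z}(Q_\eta)$, for any $(s,z)$-event $Z$ with $Z\cap\{X_i=0\}=Y$.

Suppose that $a_Y\neq\beta_{s|z}$. By (∗), $i\in N(s)$ and $a_Y\in M_{s|z}(p)$. Put $Y_1:=\{X_{\operatorname{pa}(s)}=z,\ X_i=1\}$. Applying (∗) to both $Z=Y$ and $Z=Y\cup Y_1$, we find that eventually
$$P_\eta(X_s|Y)=P_\eta(X_s|Y\cup Y_1)=a_Y.$$
The event $Y_1$ is disjoint from $Y$ and has positive probability, so eventually $P_\eta(X_s|Y_1)=a_Y$ as well. Since $Y_1$ does not depend on $Y$, the $a_Y$ take at most one value other than $\beta_{s|z}$.

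If two disjoint events $Y$ had different values $a_Y$, their union would have a third value, strictly between them. So $P_0(X_s|z,w)$ does not depend on the value $w$ of $X_{N(s)}$ in the old space, and it equals some $\theta_{s|z}\in M_{s|z}(p)$. The chain rule gives $P_0=P_\theta$. Taking the limit in (13) now contradicts the choice of $p$. □

*Proof of Proposition 7.* Only F$_2$ needs comment. Add a node $*$ as a child of every node in $O$. Condition F$_2$ asks for an ordering of $R\cup\{*\}$ with ancestors first and $*$ last, in which each $u\in H$ forms a consecutive block with its children in $R\cup\{*\}$. The algorithm of Booth and Lueker [1] either reports that no ordering makes these blocks consecutive, or returns a PQ-tree that describes all such orderings. By [12, Proposition 2.4], one can then decide whether one of them extends a given partial order. Both steps take polynomial time. □

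*Proof of Theorem 8.* All local models in this proof are strongly Archimedean. The class is preserved by taking sub-networks, adding switches, and adding a node with a positive precise model.

**Minimality.** Let $K$ be a modular rule. We first show that $K^{\rm w}(\mathcal N)\subseteq K(\mathcal N)$. Take $A\in K_{s|z}$, an $\varepsilon>0$ with $A-\varepsilon\in K_{s|z}$, and an $(s,z)$-weight $g$. By scaling, we may assume that $g\le1$.

The values of $g$ cut $[0,1]$ into finitely many intervals of positive length. Form $\mathcal N^u$ by adding an isolated node $u$ whose values are these intervals. Its local model is $K_{\{\pi\}}$, where $\pi$ assigns to each interval its length. The event
$$Z:=\{X_u\subseteq[0,g(X_{\operatorname{nd}(s)})]\}$$
is an $(s,z)$-event of $\mathcal N^u$. By M$_1$ and M$_2$ for $\{s\}$ and for $\{u\}$, the model $K(\mathcal N^u)$ contains $\mathbb I_Z(A-\varepsilon)$, and it contains $\{\mathbb I_yh\}$ whenever $y\in\mathcal X_V$ and $\pi(h)>0$.

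Let a coherent $D$ meet $K(\mathcal N^u)$. Then $\mathbb I_Z(f-\varepsilon)\in D$ for some $f\in A$. Moreover,
$$gf-\mathbb I_Z(f-\varepsilon)=\sum_{y:\,g(y)>0}\mathbb I_yh_y,$$
where each $h_y$ is a gamble on $\mathcal X_u$ with $\pi(h_y)=\varepsilon g(y)>0$. Hence $gf\in D$. By Theorem 1, $gA\in K(\mathcal N^u)$, and M$_2$ for $W=V$ gives $gA\in K(\mathcal N)$.

So $K^{\rm w}\subseteq K$ for every network in the class. Apply this to $\mathcal N^+$, and use M$_2$ for its closed set $V$ with all switches equal to $0$. We obtain $K^{\rm mod}(\mathcal N)\subseteq K(\mathcal N)$.

**Property M$_1$.** For a single node, $K^{\rm mod}$ includes the local model by definition. By minimality it is included in $K^{\rm str}$, which equals the local model.

**Property M$_2$.** Fix $W$, $x$ and $E$, and put $\mathcal N':=\mathcal N_{W|x}$. Let $Y$ be the event that $X_{\operatorname{pa}(W)}=x$, that $X_{N(W)}\in E$, and that all switches outside $W$ are $0$. Call the conditional distribution, given $Y$, of $W$ and its switches the *restriction* of a positive mass function for $\mathcal N^+$.

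By Lemma 14 below, it suffices to show that the admissible sets for $(\mathcal N')^+$ are exactly the restrictions of the admissible sets for $\mathcal N^+$. Restrictions are admissible: since $W$ is closed, multiplying a weight of $(\mathcal N')^+$ by $\mathbb I_Y$ gives a weight of $\mathcal N^+$ for the same node and the same local model.

Conversely, let $\mathcal P'$ be admissible for $(\mathcal N')^+$, and let $Q\in\mathcal P'$. For $J\subseteq W$, let $Q^J$ be the distribution of $X_W$ given that exactly the switches of $J$ are $1$. Where a local model is precise, admissibility forces the conditional distribution given all non-descendants to be the prescribed one. So the switches are independent fair coins, and every $U$ that is ancestral within $W$ has two properties:

- (i) $Q^J(y_U)$ depends on $J$ only through $J\cap U$;
- (ii) $Q^J(y_U)=Q^J(y_{U\setminus\{s\}})/|\mathcal X_s|$ if $s\in J\cap U$ has no child in $U$.

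For (i), note that for $s\notin U$, the nodes of $U$ and all other switches are non-descendants of $s^+$.

For each $s$ and $z$, fix a positive $\theta_{s|z}$ such that $D_{\theta_{s|z}}$ meets $K_{s|z}$. Any element of an admissible set for the corresponding one-node network will do. For $y\in\mathcal X_V$ and switch values $e\in\{0,1\}^V$, put
$$\kappa_s:=\begin{cases}\theta_{s|y_{\operatorname{pa}(s)}}(y_s)&\text{if }e_s=0,\\1/|\mathcal X_s|&\text{if }e_s=1,\end{cases}\tag{14}$$
$$J=J(y,e):=\{s\in W:e_s=1\text{, or }y\text{ and }x\text{ differ somewhere on }\operatorname{pa}(s)\setminus W\}.$$
For ancestral $U\subseteq V$, the set $J\cap U$ depends only on $y_U$ and $e_U$. We may therefore define
$$P^U_Q(y_U,e):=2^{-|V|}\,Q^{J\cap U}(y_{U\cap W})\prod_{s\in J\cap U}|\mathcal X_s|\kappa_s\prod_{s\in U\setminus W}\kappa_s.\tag{15}$$

Let $s\in U$ have no child in $U$. Then $J\cap U$ does not depend on $y_s$. If $s\notin W$ or $s\in J$, we have
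$$P^U_Q=P^{U\setminus\{s\}}_Q\,\kappa_s,\tag{16}$$
using (i) and (ii) in the second case. If $s\in W\setminus J$, then $y_s$ occurs only in the factor $Q^{J\cap U}$. In all cases, summing (15) over $y_s$ gives $P_Q^{U\setminus\{s\}}$. So $P_Q:=P^V_Q$ is a positive mass function whose marginals are given by (15).

We check that $\{P_Q:Q\in\mathcal P'\}$ is admissible. Below, $\operatorname{nd}(s)$ is taken in $G$.

- For a switch $s^+$, the marginal (15) with $U=\operatorname{nd}(s)$ does not depend on $e_s$. So the switch is fair given its non-descendants.
- For $s\in V$, the values of its parents and its switch determine whether $s\in J$. If $s\notin W$ or $s\in J$, apply (16) with $U=\operatorname{nd}(s)\cup\{s\}$. The conditional distribution of $X_s$ given its non-descendants is then $\kappa_s$, for all $Q$ at once. The corresponding assessments are met by the choice of $\kappa_s$.
- If $s\in W\setminus J$, take the same $U$, and let $g$ be a weight for these parent and switch values. In (15), the two products depend neither on $y_s$ nor on $Q$. The remaining factor $Q^{J\cap U}(y_{U\cap W})$ is $2^{|W|}$ times the $Q$-probability of $y_{U\cap W}$ together with a setting of the switches in which $s^+$ is $0$. Collecting terms, we find that $P_Q(gh)=Q(g'h)$ for all $h\in\mathcal L(\mathcal X_s)$. Here $g'$ is a weight of $(\mathcal N')^+$ for the same local model, and it does not depend on $Q$. Admissibility of $\mathcal P'$ settles this case.

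Finally, use (15) with the ancestral set $U=W\cup\operatorname{nd}(W)$. On $Y$, the set $J$ consists of the nodes whose switch is $1$, so the first product equals $1$. The second product does not involve $W$ or its switches. The restriction of $P_Q$ is therefore $Q$, and M$_2$ is proved.

The statement about AD-separation follows from (2). The inclusions follow from Proposition 4 and from the minimality argument applied to $K^{\rm mod}$ and to $K^{\rm str}$. □

**Lemma 14.** *Consider a network with strongly Archimedean local models. Call a non-empty finite set $\mathcal P$ of positive mass functions admissible if $D_{\mathcal P}$ meets the assessment that defines $K^{\rm w}$. Then $A\notin K^{\rm w}$ if and only if $A\cap D_{\mathcal P}=\emptyset$ for some admissible $\mathcal P$. In particular, admissible sets exist.*

*Proof.* Sufficiency follows from (1). For necessity, take a coherent $D$ that meets the assessment and is disjoint from $A$. For each $f\in A\cup\{0\}$, Lemma 11.2 gives a mass function $P_f$ that is non-negative on $D$ and satisfies $P_f(f)\le0$. Let $\mathcal P$ be the set of these $P_f$.

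Given $B\in K_{s|z}$, choose $\varepsilon>0$ with $B-\varepsilon\in K_{s|z}$. For each $(s,z)$-weight $g$, some $h\in B$ has $g(h-\varepsilon)\in D$, so
$$P(gh)\ge\varepsilon P(g)\quad\text{for all }P\in\mathcal P.$$
Taking $B=\{\mathbb I_{x_s}\}$ and proceeding along a topological order shows that all $P\in\mathcal P$ are positive. The same inequality then shows that $\mathcal P$ is admissible. For the last statement, take $A=\emptyset$. □

*Proof of Theorem 9.* Let $\mathcal M^+$ be the set $\mathcal M^{\rm w}$ of the network with switches. We first show that every $P\in\mathcal M^{\rm w}$ is the conditional distribution of some $P^+\in\mathcal M^+$, given that all switches are $0$.

Define $\kappa_s$ by (14), now with $\theta_{s|z}:=P(X_s|z)$. Let $V_e$ be the ancestral set of those nodes $s$ for which the switches of $s$ and of all its ancestors are $0$. Put
$$P^+(y,e):=2^{-|V|}P(y_{V_e})\prod_{s\notin V_e}\kappa_s.$$
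For ancestral $U$, successive summation shows that the marginal on $U$ and the switches is $2^{-|V|}P(y_{U\cap V_e})\prod_{s\in U\setminus V_e}\kappa_s$. This depends on $e$ only through $e_U$, so each switch is fair given its non-descendants. Given its own non-descendants, $X_s$ is uniform if $e_s=1$. If $e_s=0$, its distribution is $P(X_s|z)$ or $P(X_s|y_{\operatorname{nd}(s)\cap V_e})$, and both lie in the convex hull of the $P(X_s|z,w)$. Hence $P^+\in\mathcal M^+$, and conditioning on $e=0$ gives $P$.

For statement 1, Proposition 5 applied to $\mathcal N^+$ now gives $K^{\rm mod}\subseteq K_{\mathcal M^{\rm w}}$. Conversely, $K_{\mathcal M^{\rm w}}=K^{\rm w}\subseteq K^{\rm mod}$ by Theorem 8.

For statement 2, the set $D_{\mathcal M^+}$ meets the weighted assessment of $\mathcal N^+$. With the extension just constructed, this gives $K^{\rm mod}\subseteq K_{D_{\mathcal M^{\rm w}}}$. Conversely, let $\mathcal P$ be admissible for $\mathcal N$. Each $P\in\mathcal P$ satisfies $P(gh)>0$ for all $(s,z)$-weights $g$ and all $h\in D_{M_{s|z}}$. Since the $M_{s|z}$ are compact and convex, separation by hyperplanes gives $P\in\mathcal M^{\rm w}$. So $D_{\mathcal M^{\rm w}}\subseteq D_{\mathcal P}$, and Lemma 14 yields $K_{D_{\mathcal M^{\rm w}}}\subseteq K^{\rm w}\subseteq K^{\rm mod}$. □

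*Proof of Corollary 10.* For a filtering query, combine the final statement of Theorem 6 with $K^{\rm irr}\subseteq K^{\rm mod}\subseteq K^{\rm str}$. For any other query, take $p$ from Lemma 12 and use the local models $K_{M_{s|z}(p)}$. Then $p\in\mathcal M^{\rm irr}$. The local sets are finite, so $\mathcal M^{\rm w}$ consists of the Bayesian networks with parameters in them, and none of these has the posterior $p(X_O|x_C)$. By Proposition 5, Theorem 9 and Lemma 2, the two conditional models differ. □
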